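# Asynchronous Nonconvex Variance Reduction with Linear Speedup and Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Lin (2017) proved that asynchronous SVRG finds a point with $\|\nabla f(\mathbf x)\|^2\le\epsilon$ for a nonconvex sum of $n$ functions using $O(n^{2/3}/\epsilon)$ component gradients, provided that the delay is at most $n^{1/3}$. The optimal count $O(n+\sqrt n/\epsilon)$ has since been reached for delays up to $\sqrt n$. We determine how often, and how promptly, $M\le\sqrt n$ workers must communicate to turn this count into a linear speedup in running time. Our algorithm, Asynchronous Multilevel Variance Reduction (AMVR), runs in time $O((n+\sqrt n/\epsilon)/M)$ although a constant fraction of its gradients have delay of order $n$. It accesses the shared memory $O(M\log M)$ times per $n$ gradients, whereas the best earlier bound that we know gives $O(M^2)$. We prove that $\Omega(M\log M)$ accesses are necessary for every randomized algorithm, so the logarithm cannot be removed. As a consequence, the largest possible speedup when each access holds a global lock is $\Theta(\sqrt{n/\log n})$. We also find the optimal running time, up to universal constants, for every profile of worker latencies.

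## Introduction

The subject of this paper is the parallel solution of

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$

where each $\nabla f_i$ is $L$-Lipschitz and no convexity is assumed. We are given $\mathbf x_0$ with $f(\mathbf x_0)-\inf f\le\Delta$, and we seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(\mathbf x)\|^2\le\epsilon$. One call to the Incremental First-order Oracle (IFO) returns $f_i(\mathbf x)$ and $\nabla f_i(\mathbf x)$. Throughout, logarithms are binary and

$$K=L\Delta/\epsilon .$$

The serial problem is settled. Variance Reduction (VR) lowered the $O(nK)$ calls of gradient descent first to $O(n+n^{2/3}K)$ (Reddi et al. 2016; Allen-Zhu and Hazan 2016), and then to $O(n+\sqrt nK)$ (Fang et al. 2018; Li et al. 2021). The last bound is optimal (Peng, Tang, and Jia 2026). We call $n$ IFO calls an *epoch*, so an optimal method runs for $\Theta(1+K/\sqrt n)$ epochs.

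For parallel machines, Fang and Lin (2017) analysed Asynchronous SVRG (ASVRG), both with and without a lock on the shared vector. ASVRG keeps the rate $O(n^{2/3}K)$ when the delay satisfies $\tau\le n^{1/3}$, and has rate $O(n^{2/3}\tau^{1/3}K)$ in general. Jiang, Yu, and Li (2026) recently obtained $O(n+(\sqrt n+\min\{\tau,n\})K)$, which is the optimal serial count when $\tau\le\sqrt n$.

The IFO count therefore cannot be improved. What can be improved is the coupling between workers that these theorems require: all workers must stay up to date, and all must visit the shared memory frequently. This cost is visible in Fang and Lin's experiments, where 20 threads give an iteration speedup above 19 but a time speedup below 15. The weakest coupling that we know to be sufficient comes from local VR methods (Murata and Suzuki 2021). Their bound gives linear speedup on $M$ workers if all workers synchronize about $M$ times per epoch, which takes about $M^2$ accesses.

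We show that a hierarchy does much better. One worker moves the iterate. Half of the workers report about once per epoch, a quarter report twice as often, an eighth four times as often, and so on. Our contributions are the following.

- We give an algorithm with optimal IFO complexity and linear speedup in running time for all $M\le\sqrt n$. It uses $O(M\log M)$ accesses per epoch, and it allows the $r$-th closest worker a delay of order $rn/M$. For half of the workers this delay is of order $n$, where the two delay bounds above are no better than gradient descent.
- We prove that a speedup of $S$ requires $\Omega(S\log S)$ accesses per epoch. This holds for any number of workers, with messages of unlimited size and no latency.
- We determine the optimal running time under a global lock, and also without a lock for arbitrary latencies.

## Related Work

### Asynchronous Parallel Algorithms

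Lock-free stochastic gradient descent was analysed by Niu et al. (2011), and for nonconvex objectives by Lian et al. (2015). Nonconvex asynchronous SVRG was studied by Huo and Huang (2016) and by Fang and Lin (2017). Recursive estimators with delays were studied by Liu, Zhang, and Liu (2022) and by Jiang, Yu, and Li (2026). Tyurin, Gruntkowska, and Richtárik (2024) obtained optimal times for finite sums when workers have different speeds and communication is free. Tyurin and Richtárik (2024) treated communication times for stochastic gradients of bounded variance, without VR.

Letting one machine run the inner loop while the others supply snapshots is an idea of distributed SVRG (Lee et al. 2017). The closest result to ours is BVR-L-SGD (Murata and Suzuki 2021); see also Patel et al. (2022). If each worker makes $b$ calls per round, and the term for data heterogeneity is dropped, its bound is $O(K/\sqrt b+\sqrt nK/(bM))$ rounds. Linear speedup then allows $b\approx n/M^2$, which gives $MK/\sqrt n$ rounds with $M$ participants each. Table 1 compares the guarantees.

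**Table 1:** Requirements for linear speedup on $M$ workers when $K\ge\sqrt n$, up to constants. Delay is measured in IFO calls made by the whole system. The last column assumes that an access holds a global lock for the duration of one call. For earlier methods, we derived the entries from their published bounds, using batches of size $\sqrt n/M$ in the second row.

| Algorithm | IFO calls | Accesses | Delay allowed | Largest $M$ under a lock |
|---|---|---|---|---|
| ASVRG (Fang and Lin 2017) | $n^{2/3}K$ | $n^{2/3}K$ | $n^{1/3}$ | $1$ |
| Jiang, Yu, and Li (2026) | $\sqrt nK$ | $MK$ | $\sqrt n$ | $n^{1/4}$ |
| BVR-L-SGD (synchronous) | $\sqrt nK$ | $M^2K/\sqrt n$ | $n/M$ | $n^{1/3}$ |
| **AMVR** | $\sqrt nK$ | $(M\log M)K/\sqrt n$, optimal | $rn/M$ for worker $r$ | $\sqrt{n/\log n}$, optimal |

### VR Methods

SVRG (Johnson and Zhang 2013) corrects the gradient at a snapshot $\tilde{\mathbf x}$ by a sampled first difference:

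$$\mathbf v=\nabla f(\tilde{\mathbf x})+\nabla f_i(\mathbf x)-\nabla f_i(\tilde{\mathbf x}).\tag{2}$$

SARAH (Nguyen et al. 2017), SPIDER (Fang et al. 2018) and PAGE (Li et al. 2021) accumulate such differences along consecutive iterates. Nested VR (Zhou, Xu, and Gu 2018) keeps snapshots on several time scales, and we adopt that structure.

With first differences, however, every scale can contribute its worst-case variance at once. Compensating for this costs an extra logarithm. We extrapolate the snapshots linearly, so that each scale only has to estimate second differences. Their variances can be summed over all scales at a constant cost, by a discrete square-function inequality of the kind known in harmonic analysis (Dorronsoro 1985).

## Our Algorithms

There are $M$ workers. Each has private memory and can query every $f_i$, as in ASVRG. An IFO call takes at most one unit of time, and local arithmetic is free. Workers exchange vectors through a shared memory, or equivalently the hub of a star network. An *access* is one read or one write there, so a message costs two accesses. Flags announcing a message are free.

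Information travels between worker $r$ and the shared memory in time at most $\theta_r$, where $0=\theta_1\le\theta_2\le\dots\le\theta_M$. Workers may compute while messages are in transit. Within these bounds, all durations are arbitrary and may depend on the samples. When the workers run at unit speed, a latency $\theta$ corresponds to a delay $\tau\approx M(1+\theta)$ in the sense of Fang and Lin. A worker knows its own results as soon as it has computed them.

**The estimator.** Let $\mathbf w:\mathbb Z\to\mathbb R^d$ be a sequence. For $j\ge0$ put $p=2^j$ and $k=\lfloor t/p\rfloor-1$, and define

$$P_j\mathbf w(t)=\mathbf w(kp)+\Big(\frac tp-k\Big)\big[\mathbf w(kp)-\mathbf w((k-1)p)\big].\tag{3}$$

This predicts $\mathbf w(t)$ from values that are at least $2^j$ iterations old. Set $P_{-1}\mathbf w=\mathbf w$ and $Q_j=P_j-P_{j+1}$. Let $J$ be the integer with $\sqrt n\le2^J<2\sqrt n$. Then

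$$\mathbf w(t)=P_J\mathbf w(t)+\sum_{j=-1}^{J-1}Q_j\mathbf w(t).\tag{4}$$

We apply this identity to $\mathbf g(t)=\nabla f(\mathbf x_t)$ and $\mathbf g_i(t)=\nabla f_i(\mathbf x_t)$, with $\mathbf x_t=\mathbf x_0$ for $t<0$. The work is divided into *tasks*. All indices are drawn independently and uniformly.

- **Level $-1$.** At iteration $t$, draw one index $i$ and compute $\widehat Q_{-1}(t)=Q_{-1}\mathbf g_i(t)$. This takes three calls.
- **Level $j$, for $0\le j<J$.** On the block $(k+1)2^j\le t<(k+2)2^j$, the function $Q_j\mathbf g_i(t)$ is affine in $t$. It is determined by $\nabla f_i$ at no more than four iterates, all with index at most $k2^j$. For $k\ge1$, task $(j,k)$ draws $4^{j+1}$ indices and returns the average $\widehat Q_j$ of these affine functions, stored as two vectors. For $k\le0$ these functions vanish, and we set $\widehat Q_j=0$.
- **Level $J$.** For $k\ge0$, task $(J,k)$ computes $\nabla f(\mathbf x_{k2^J})$ exactly.

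The search direction is

$$\mathbf v_t=P_J\mathbf g(t)+\sum_{j=-1}^{J-1}\widehat Q_j(t).\tag{5}$$

For $k\ge 1$, task $(j,k)$ can be issued at iteration $k2^j$, and its result is not needed until $2^j$ iterations later.

**The assignment.** Assume that $M\le\sqrt n$ is a power of two, leaving up to half of the workers unused if necessary. Write $B=2^a=2^J/M$. Worker 1, the *leader*, executes all levels $j\le a$. A level $j>a$ belongs to the team of workers $r$ with

$$2^{j-a-1}<r\le2^{j-a}.$$

A team splits each task evenly. Each member receives at most four vectors, completes its share privately, and returns at most two. It handles its tasks in the order of issue.

**Algorithm 1: AMVR (the leader)**

> **Input** $\mathbf x_0$, step size $\gamma$, and number of iterations $T$.
>
> 1. Obtain $\nabla f(\mathbf x_0)$ through task $(J,0)$.
> 2. **for** $t=0$ **to** $T-1$ **do**
>    - If $t>0$, issue task $(j,t/2^j)$ for each $0\le j\le J$ such that $2^j$ divides $t$. Send those with $j>a$ to their teams.
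>    - Execute the newly issued tasks with $j\le a$, and the task of level $-1$.
>    - Form $\mathbf v_t$ by Eq. (5), waiting if a reply used in Eq. (5) has not arrived.
>    - Set $\mathbf x_{t+1}=\mathbf x_t-\gamma\mathbf v_t$.
> 3. **Output** a uniformly random element of $\mathbf x_0,\dots,\mathbf x_{T-1}$.

Following Fang and Lin, we distinguish two implementations.

### AMVR-atom

Each access holds a single global lock for at most one unit of time. This reflects a memory bus or a hub on which moving $O(d)$ numbers costs about as much as computing one gradient. The lock is never idle while an access is waiting.

### AMVR-wild

There is no lock, and accesses proceed concurrently with no cost in time beyond the latencies. Each message has its own buffer, whose only writer raises a flag after filling it. A partially written vector is therefore never used.

Neither scheme has a barrier after the first full gradient. In both, the iterates are functions of the sampled indices alone. Timing affects only when they are produced, so one analysis covers both schemes.

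## Convergence Analysis

We first bound the error of the estimator, then prove linear speedup, and finally show that our requirements on accesses and latencies are optimal. All proofs are in the Supplementary Material below. The upper bounds need only the following consequence of the smoothness of the $f_i$:

$$\frac1n\sum_{i=1}^n\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\le L^2\|\mathbf x-\mathbf y\|^2.\tag{6}$$

**Lemma 1.** *Under Eq. (6), the iterates of Algorithm 1 satisfy*

$$\sum_{t=0}^{T-1}\mathbb E\|\mathbf v_t-\nabla f(\mathbf x_t)\|^2\le652\,L^2\sum_{t=0}^{T-1}\mathbb E\|\mathbf x_{t+1}-\mathbf x_t\|^2.\tag{7}$$

The constant does not depend on the number of levels. Hence the step size need not depend on $n$, on $M$, or on the delays.

**Theorem 1.** *Assume Eq. (6), let $M\le\sqrt n$ be a power of two, and set $\gamma=1/(32L)$. Both schemes satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{64L\Delta}{T}.\tag{8}$$

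*They make at most $n+34\sqrt n\,T$ IFO calls and at most $\mathcal A_T=2M+2TM\log M/\sqrt n$ accesses. If*

$$\theta_r\le\frac{rn}{M^2}\qquad(2\le r\le M),\tag{9}$$

*then AMVR-wild finishes within time $(16n+132\sqrt n\,T)/M$. AMVR-atom finishes within this time plus $\mathcal A_T$.*

Taking $T=\lceil64K\rceil$ gives the complexity.

**Corollary 1.** *Under Eqs. (6) and (9), AMVR-wild returns $\hat{\mathbf x}$ with $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\epsilon$, and*

$$\text{IFO calls}=O(n+\sqrt nK),\qquad\text{time}=O\Big(\frac{n+\sqrt nK}{M}\Big),\qquad\text{accesses}=O\Big(M+\frac{K}{\sqrt n}M\log M\Big).$$

*The same holds for AMVR-atom when $M^2\log M\le n$.*

A common latency $\theta$ with $\tau=M(1+\theta)\le\sqrt n$ satisfies Eq. (9). So the corollary covers the range $\tau\le n^{1/3}$ of Fang and Lin and the range $\tau\le\sqrt n$ of Jiang, Yu, and Li. It also covers systems well outside these ranges. For example, workers placed along a line, with $\theta_r=r-1$, achieve linear speedup up to $M=\sqrt n$, where the delay is of order $n$.

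For the lower bounds, an algorithm *solves Problem (1) in time $\mathcal T$ with $\mathcal A$ accesses* if it outputs an $\epsilon$-stationary point within these budgets with probability at least $1/2$. This must hold in every dimension, for every instance with $L$-Lipschitz $\nabla f_i$ and initial gap at most $\Delta$, and for all admissible durations. By Markov's inequality, AMVR with $T=\lceil128K\rceil$ meets this definition.

We allow competing algorithms more than AMVR uses. One access may write everything a worker knows and read the entire memory. Workers may share randomness, choose their access times adaptively, and broadcast control bits for free. The numbers of workers and of control bits are arbitrary, but may not depend on $d$.

**Theorem 2.** *There are universal constants $c,C,S_0>0$ with the following property. Let $K\ge C\sqrt n$ and $S_0\le S\le\sqrt n$. If an algorithm solves Problem (1) in time $\sqrt nK/S$ with $\mathcal A$ accesses, then*

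$$\mathcal A\ge c\,\frac{K}{\sqrt n}\,S\log S.\tag{10}$$

*This holds even with no lock and with all latencies equal to zero.*

AMVR with $\Theta(S)$ workers matches Eq. (10), up to constant factors in time and in accesses. Under a lock, accesses occur one after another, so Theorem 2 also limits the speedup.

**Corollary 2.** *Let $n\ge2$ and $K\ge C\sqrt n$. With $M$ workers, zero latencies and a global lock, the optimal time to solve Problem (1) is*

$$\Theta\Big(K\Big(\frac{\sqrt n}{M}+\sqrt{\log n}\Big)\Big).$$

*It is attained by AMVR-atom on a subset of the workers.*

Finally, we drop all assumptions on the latencies and on $M$.

**Theorem 3.** *Let $K\ge C\sqrt n$. Without a lock, for any $M$ and any $0=\theta_1\le\dots\le\theta_M$, the optimal time to solve Problem (1) is $\Theta(KB_*)$, where*

$$B_*=\max\left\{1,\ \frac{\sqrt n}{M},\ \max_{r\le M}\min\Big\{\sqrt{\frac{\theta_r}{r}},\frac{\sqrt n}{r}\Big\}\right\}.\tag{11}$$

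*It is attained by AMVR-wild on a subset of the workers.*

In particular, time $O(\sqrt nK/M)$ is possible only if $\theta_r=O(rn/M^2)$ for all $r$ up to a constant fraction of $M$. In this sense Eq. (9) is necessary for linear speedup.

## Conclusion

Linear speedup at the optimal IFO complexity needs only a few workers to be up to date. It is achieved with $O(M\log M)$ accesses per epoch, and no algorithm can use asymptotically fewer. Our lower bounds concern high dimension and runs of at least a constant number of epochs. Our upper bounds assume that every worker can read all the data and that no worker stops. The results are theoretical: we have not optimized the constants or run experiments.

## Supplementary Material

### Proof of Lemma 1

We begin with a deterministic inequality.

**Lemma 2.** *If $\mathbf w(t)$ is constant for $t\le0$, then*

$$\sum_{t=0}^{T-1}\sum_{j=-1}^{J-1}4^{-(j+1)}\|Q_j\mathbf w(t)\|^2\le652\sum_{t=1}^{T-1}\|\mathbf w(t)-\mathbf w(t-1)\|^2.\tag{12}$$

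*Proof.* Neither side involves times after $T-1$, so we may take $\mathbf w$ constant from $T-1$ on. For $j\ge0$ and $k\in\mathbb Z$, define

$$\mathbf s_{j,k}=\frac{\mathbf w(k2^j)-\mathbf w((k-1)2^j)}{2^j},\qquad\mathbf d_{j,k}=\mathbf s_{j,k}-\mathbf s_{j,k-1},$$

$$E_j=2^j\sum_k\|\mathbf s_{j,k}\|^2,\qquad Z_j=2^j\sum_k\|\mathbf d_{j,k}\|^2.$$

Then $Z_j\le4E_j$, and $E_0$ is the sum on the right of Eq. (12).

*Step 1: the sum of the $Z_j$.* Fix $j$ and put $\mathbf h_k=\mathbf d_{j,2k}/2$. We have $\mathbf s_{j,2k}=\mathbf s_{j+1,k}+\mathbf h_k$ and $\mathbf s_{j,2k-1}=\mathbf s_{j+1,k}-\mathbf h_k$. It follows that

$$E_j-E_{j+1}=2^{j+1}\sum_k\|\mathbf h_k\|^2,\qquad\mathbf d_{j,2k+1}=\mathbf d_{j+1,k+1}-(\mathbf h_{k+1}+\mathbf h_k).$$

Use $\|\mathbf y+\mathbf z\|^2\le\frac32\|\mathbf y\|^2+3\|\mathbf z\|^2$ and $\sum_k\|\mathbf h_{k+1}+\mathbf h_k\|^2\le4\sum_k\|\mathbf h_k\|^2$. Adding the even and odd terms of $Z_j$ gives

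$$Z_j\le2^j\sum_k\Big(\tfrac32\|\mathbf d_{j+1,k}\|^2+16\|\mathbf h_k\|^2\Big)=\tfrac34Z_{j+1}+8(E_j-E_{j+1}).$$

Summing over $0\le j<J$ yields $\frac14\sum_{j<J}Z_j\le\frac34Z_J+8(E_0-E_J)\le8E_0$. Hence

$$\sum_{j=0}^{J-1}Z_j\le32E_0.\tag{13}$$

*Step 2: the operators $Q_j$.* Let $j\ge0$, $k=\lfloor t/2^j\rfloor-1$ and $s=t/2^j-k\in[1,2)$. If $k$ is odd, $P_{j+1}\mathbf w(t)$ uses the times $(k-1)2^j$ and $(k-3)2^j$. If $k$ is even, it uses $(k-2)2^j$ and $(k-4)2^j$. Substitution in Eq. (3) gives

$$2^{-j}Q_j\mathbf w(t)=\begin{cases}(1+s)\big(\mathbf d_{j,k}+\frac12\mathbf d_{j,k-1}\big),&k\text{ odd},\\[2pt](1+s)\mathbf d_{j,k}+(2+s)\big(\mathbf d_{j,k-1}+\frac12\mathbf d_{j,k-2}\big),&k\text{ even}.\end{cases}$$

In both cases the norm is at most $3\|\mathbf d_{j,k}\|+4\|\mathbf d_{j,k-1}\|+2\|\mathbf d_{j,k-2}\|$. Each $k$ corresponds to $2^j$ values of $t$, so Minkowski's inequality gives

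$$\sum_t4^{-j}\|Q_j\mathbf w(t)\|^2\le81Z_j.$$

Finally, $Q_{-1}\mathbf w(t)=\mathbf d_{0,t}$, so level $-1$ contributes at most $Z_0\le4E_0$. By Eq. (13), the left side of Eq. (12) is at most $4E_0+\frac{81}4\cdot32E_0=652E_0$. ∎

Now order the tasks by the iteration at which they are issued, breaking ties by level. The iterate $\mathbf x_t$ depends only on the samples of tasks issued before iteration $t$. So the points used by a task are fixed once the samples of all earlier tasks are given, while its own samples are independent of those.

Fix $t$. By Eqs. (4) and (5),

$$\mathbf v_t-\mathbf g(t)=\sum_{j=-1}^{J-1}\big(\widehat Q_j(t)-Q_j\mathbf g(t)\big).$$

The nonzero summands belong to distinct tasks, and in the above order they form a martingale difference sequence. They are therefore orthogonal in $L^2$. The $j$-th summand is the centred average of $4^{j+1}$ conditionally independent samples. Hence

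$$\mathbb E\|\mathbf v_t-\mathbf g(t)\|^2\le\sum_{j=-1}^{J-1}4^{-(j+1)}\,\mathbb E\,\frac1n\sum_{i=1}^n\|Q_j\mathbf g_i(t)\|^2.$$

Sum over $t$, apply Lemma 2 to every realization of every $\mathbf g_i$, and use Eq. (6). This proves Eq. (7). ∎

### Proof of Theorem 1

**Convergence.** By Eq. (6) and Jensen's inequality, $\nabla f$ is $L$-Lipschitz. The usual descent inequality, after expanding $\langle\nabla f(\mathbf x_t),\mathbf v_t\rangle$ into squared norms, reads

$$f(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac\gamma2\|\nabla f(\mathbf x_t)\|^2-\frac\gamma2(1-L\gamma)\|\mathbf v_t\|^2+\frac\gamma2\|\mathbf v_t-\nabla f(\mathbf x_t)\|^2.$$

Summing and applying Lemma 1 gives

$$\sum_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta}\gamma-\big(1-L\gamma-652L^2\gamma^2\big)\sum_t\mathbb E\|\mathbf v_t\|^2.$$

For $L\gamma=1/32$ the bracket is positive, which proves Eq. (8).

**Calls and accesses.** Apart from $(J,0)$, at most $T/2^j$ tasks of level $j\ge0$ are issued. Each costs at most $16\cdot4^j$ calls if $j<J$, and $n\le4^J$ calls if $j=J$. The total is at most

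$$n+3T+16T(2^J-1)+2^JT\le n+34\sqrt n\,T.$$

A task of level $j>a$ needs two messages per team member, hence $2^{j-a}$ messages. Each of the $J-a=\log M$ such levels therefore needs at most $T/B\le TM/\sqrt n$ messages. Task $(J,0)$ needs at most $M$ more. Doubling gives $\mathcal A_T$.

**Time without a lock.** Let worker $r$ belong to level $j>a$, and put $p=2^j$. Its team has $p/(2B)$ members. So its share of a task takes time at most $32pB$, and at most $2pB$ when $j=J$. Since $r\le p/B$ and $n/M^2\le B^2$, Eq. (9) gives $\theta_r\le pB$.

In particular, task $(J,0)$ is complete by time $4\cdot2^JB\le16n/M$. This also holds when $M=1$.

Let $N(t)$ be the number of calls that the leader makes in iterations $0,\dots,t-1$. Then $N(t)\le3t+16t(2^{a+1}-1)\le32Bt$. Define the deadlines

$$\sigma_t=16n/M+N(t)+34Bt.$$

We show by induction that iteration $t$ starts by time $\sigma_t$. This holds for $t=0$. Suppose that it holds up to $t$, and consider worker $r$ as above.

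Each task $(j,k)$ with $p\le kp\le t$ reaches the worker by time $\sigma_{kp}+\theta_r$. For consecutive $k$, these deadlines are at least $34pB$ apart. By induction on $k$, the worker therefore completes its share by time $\sigma_{kp}+\theta_r+32pB$. Its reply reaches the leader by time

$$\sigma_{kp}+2\theta_r+32pB\le\sigma_{(k+1)p}.$$

Apart from $(J,0)$, iteration $t$ uses only replies with $(k+1)p\le t$, and these have all arrived by time $\sigma_t$. The iteration thus ends by time $\sigma_t+N(t+1)-N(t)\le\sigma_{t+1}$, which completes the induction. Since $B<2\sqrt n/M$,

$$\sigma_T\le16n/M+66BT\le(16n+132\sqrt n\,T)/M.$$

**Time with a lock.** Measure time by a clock that stops whenever anyone holds the lock. On this clock, accesses and waits for the lock take no time, while calls and latencies obey the same bounds as before. The preceding argument applies to this clock. The clock is stopped for at most $\mathcal A_T$ units in total. ∎

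### The Hard Instances

The building block is a gated chain in which each component reveals only a small part of the next hidden direction. This device is due to Peng, Tang, and Jia (2026), and the radial map comes from Carmon et al. (2020). We give a self-contained variant. Describing a parallel run by its dependency graph follows Woodworth et al. (2018). The new steps are to run chains of many scales at once, and to show that the same accesses cannot serve them all.

**One chain.** Fix integers $1\le m\le n$ and $q\ge1$, and a multiple $D$ of $m$. Split $\{1,\dots,n\}$ into $m$ groups of sizes $n_1,\dots,n_m\ge n/(2m)$. Split the coordinates of $\mathbb R^D$ into $m$ equal *parts*.

Take *keys* $\mathbf u_1,\dots,\mathbf u_q\in\{\pm D^{-1/2}\}^D$. For $i$ in group $e$, let $\mathbf u_k^{(i)}$ equal $(n/n_e)\mathbf u_k$ on part $e$ and zero elsewhere. Then

$$\frac1n\sum_i\mathbf u_k^{(i)}=\mathbf u_k,\qquad\|\mathbf u_k^{(i)}\|\le2\sqrt m.$$

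Let $\pi(\mathbf z)=\mathbf z/\sqrt{1+\|\mathbf z\|^2}$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.2,\infty)$. For $\mathbf z=(\mathbf z_1,\dots,\mathbf z_q)\in(\mathbb R^D)^q$, put $y_0=1$ and $y_k=\langle\mathbf u_k,\pi(\mathbf z_k)\rangle\in(-1,1)$. Define

$$F_i(\mathbf z)=\frac{\|\mathbf z\|^2}8-\sum_{k=1}^q\psi(y_{k-1})\Big(1+\langle\mathbf u_k^{(i)},\pi(\mathbf z_k)\rangle\Big),\qquad F=\frac1n\sum_iF_i.\tag{14}$$

Let $F_i^{[k]}$ be the same function with the sum stopped at $\min\{k,q\}$.

**Lemma 3.** *There is a universal constant $C_0$ such that the following hold for all keys.*

1. *$\nabla F_i$ is $C_0\sqrt m$-Lipschitz, and $F(0)-\inf F\le2q$.*
2. *If $y_q<0.2$, then $\|\nabla F(\mathbf z)\|>0.1$.*
3. *For $k\le q$, the function $F_i^{[k]}$ involves only $\mathbf u_1,\dots,\mathbf u_{k-1}$ and one part of $\mathbf u_k$. It equals $F_i$ on the open set where $y_k,\dots,y_q<0.1$.*

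*Proof.* The map $\pi$ and its first two derivatives are bounded in operator norm, uniformly in $D$. So each summand in Eq. (14) has Hessian of norm $O(\sqrt m)$. Summands of equal parity involve disjoint blocks, which proves the Lipschitz bound. Moreover,

$$F=\frac{\|\mathbf z\|^2}8-\sum_k\psi(y_{k-1})(1+y_k)\ge-2q,\qquad F(0)\le0.$$

This proves item 1. Item 3 is immediate from the definitions.

For item 2, let $k$ be the first index with $y_k<0.2$. Then $\psi(y_{k-1})=1$, and

$$\nabla_{\mathbf z_k}F=\tfrac14\mathbf z_k-\alpha\,\pi'(\mathbf z_k)\mathbf u_k,\qquad\alpha=1+\psi'(y_k)(1+y_{k+1})\ge1,$$

where $\alpha=1$ if $k=q$. The Jacobian $\pi'(\mathbf z_k)$ has eigenvalue $(1+\|\mathbf z_k\|^2)^{-3/2}$ along $\mathbf z_k$ and eigenvalue $(1+\|\mathbf z_k\|^2)^{-1/2}$ on the orthogonal complement.

If $\|\mathbf z_k\|\le1$, the gradient has norm at least $2^{-3/2}-\frac14>0.1$.

If $\|\mathbf z_k\|>1$, the cosine between $\mathbf u_k$ and $\mathbf z_k$ is $y_k/\|\pi(\mathbf z_k)\|<0.2\sqrt2<0.3$. The Jacobian preserves the sign of the radial component and shrinks it more than the others. So the cosine between $\pi'(\mathbf z_k)\mathbf u_k$ and $\mathbf z_k$ is also below $0.3$. The gradient then has norm at least $\frac14\sqrt{1-0.09}>0.1$. ∎

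**Schedules and ranks.** It suffices to consider executions in which each call ends at the next integer time. Such an execution proceeds in steps. In each step a worker makes at most one call, and may then access the memory. One worker eventually produces the output in place of a call. We write $\mathcal T$ for the bound on the number of steps; counting the output as a step affects only constants.

The *schedule* of a run lists all its discrete decisions: who calls which index, who accesses the memory, which control bits are sent, and who outputs, in each step. The number of possible schedules is finite and independent of $d$.

The calls and the output are the *nodes* of a schedule. A call is a *predecessor* of a node if its answer can reach that node through private memories and accesses. This relation is transitive and is determined by the schedule.

Given $m$, put $\mu=m/400$. Define the *$m$-rank* of a node recursively as the least $k\ge1$ such that at most $\mu$ of its predecessors have rank $k$. By transitivity, the rank of a node is at least that of each of its predecessors. Informally, the rank is the first key that the node cannot yet know.

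Put $\kappa=K/(800C_0)$. We choose the constant $C$ in the theorems so that $K\ge C\sqrt n$ implies $\kappa\ge8\sqrt n$.

**Lemma 4.** *Suppose that an algorithm solves Problem (1) in $\mathcal T$ steps with $\mathcal A$ accesses. Let $m_1,\dots,m_I\in\{1,\dots,n\}$. Then there is a schedule within these budgets in which the $m_h$-rank of the output is at least $\kappa/\sqrt{m_h}+1$ for more than half of the indices $h$.*

*Proof.* For each $h$, take a chain $F^{(h)}$ with parameters $m_h$ and $q_h=\lceil\kappa/\sqrt{m_h}\rceil\le2\kappa/\sqrt{m_h}$. Draw all keys independently and uniformly. On separate groups of variables, set

$$f_i(\mathbf x)=\sum_{h=1}^IGR_h\,F_i^{(h)}(\mathbf x^{(h)}/R_h),\qquad G=10\sqrt{2\epsilon/I},\qquad R_h=C_0G\sqrt{m_h}/L,$$

and let $\mathbf x_0=0$. By Lemma 3, each $\nabla f_i$ is $L$-Lipschitz. The initial gap is at most

$$\sum_h2q_hGR_h\le800C_0\kappa\epsilon/L=\Delta.$$

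Call chain $h$ *unfinished* at a point if $y_{q_h}<0.2$ there. An unfinished chain contributes more than $G^2/100=2\epsilon/I$ to $\|\nabla f\|^2$. So fewer than half of the chains are unfinished at an $\epsilon$-stationary point.

Fix the random seed of the algorithm. For each schedule, define a *simulated run* as follows. Force all discrete decisions to follow the schedule. Let the workers choose their points by their own programs, using $0$ if a program specifies no point. Answer each call with every $F_i^{(h)}$ replaced by its truncation at the $m_h$-rank of that call.

Consider a node of $m_h$-rank $k\le q_h$ in this simulated run. Its predecessors have rank at most $k$, and at most $m_h/400$ of them have rank $k$. By item 3 of Lemma 3 and induction over the predecessors, its point is a function of

- the keys of the other chains,
- the keys $\mathbf u_1,\dots,\mathbf u_{k-1}$ of chain $h$, and
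- at most $m_h/400$ parts of $\mathbf u_k$, which are specified by the schedule.

Condition on these. The specified parts contribute less than $\sqrt{1/400}=0.05$ to $y_k$. The rest of $y_k$, and each $y_{k'}$ with $k'>k$, is a sum of independent signs whose squared coefficients total at most $1/D$. By Hoeffding's inequality, such a sum reaches $0.05$ with probability at most $e^{-D/800}$.

Take a union bound over all schedules, nodes, chains and keys. Their number is independent of $D$. So for a large enough common multiple $D$ of the $m_h$, the following event has probability at least $0.9$: in every simulated run and for every $h$, each node of $m_h$-rank $k\le q_h$ satisfies $y_k,\dots,y_{q_h}<0.1$ in chain $h$.

On this event, compare the real run with the simulated run of its own schedule. By item 3 of Lemma 3 and induction on the steps, their points and answers coincide. Hence chain $h$ is unfinished at the real output whenever the output has $m_h$-rank at most $q_h$.

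Over the seed and the keys, this event has probability at least $0.9$, and the algorithm succeeds with probability at least $0.5$. Some run has both properties, and its schedule proves the lemma. ∎

### Proof of Theorem 2

A *gap* is the interval between two consecutive accesses of one worker. A gap of length $g$ contains at most $g$ calls. Let $W(\ell)$ be the total length of all gaps of length at most $\ell$. The next lemma shows that fast progress requires short gaps.

**Lemma 5.** *Let $\ell$ be an integer with $1\le\ell\le\mu/2$. In any schedule with at most $\mathcal T$ steps, every $m$-rank is at most $2\lceil\mathcal T/\ell\rceil+2W(\ell)/\mu$.*

*Proof.* Divide the steps into windows of length $\ell$, and consider one window. Let $\rho$ be the largest rank before it, with $\rho=0$ if there are no earlier nodes. Let $\rho'$ be the largest rank up to its end. Up to that time, all nodes of rank above $\rho$ lie in this window.

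Suppose that a node in the window occurs before its worker's first access in the window. Its only predecessors in the window are that worker's own calls, and there are fewer than $\ell\le\mu$ of them. Its rank is therefore at most $\rho+1$. So every call in the window of rank at least $\rho+2$ follows an access by its worker inside the window.

Now let $\rho+2\le k<\rho'$, and choose a node of rank $\rho'$ in the window. It has more than $\mu$ predecessors of rank $k$, and at most $\ell\le\mu/2$ of them belong to its own worker. Each of the others must be followed by an access of its worker inside the window, since its answer reaches a different worker. Thus more than $\mu/2$ calls of rank $k$ lie in gaps of length at most $\ell$.

If $w$ calls of this window lie in such gaps, it follows that $\rho'-\rho\le2+2w/\mu$. Summing over the windows proves the lemma. ∎

Let $\mathcal T\le\sqrt nK/S$, and put

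$$\beta=\Big\lceil\frac{8\sqrt nK}{S\kappa}\Big\rceil.$$

Then $\mathcal T/\beta\le\kappa/8$. Since $S\le\sqrt n$, we also have $\beta\le C_1\sqrt n/S$ for a universal constant $C_1$.

Consider the integers $j$ with $800\beta\le2^j\le\sqrt n$. If $S_0$ is large enough, their number $I$ satisfies

$$I\ge\log\frac{S}{800C_1}-1\ge\tfrac12\log S.$$

For each such $j$, set $m_j=4^j$, $\mu_j=4^j/400$ and $\ell_j=\beta2^j$. Then $m_j\le n$ and $\ell_j\le\mu_j/2$.

Take the schedule given by Lemma 4. For more than half of these $j$, Lemma 5 and the inequality $\kappa/2^j\ge8$ give

$$\frac\kappa{2^j}\le\frac{2\mathcal T}{\beta2^j}+2+\frac{2W(\ell_j)}{\mu_j}\le\frac\kappa{2\cdot2^j}+\frac{800\,W(\ell_j)}{4^j}.$$

For those $j$, therefore,

$$\frac{W(\ell_j)}{\ell_j}\ge\frac{\kappa}{1600\beta}.\tag{15}$$

On the other hand, a single gap of length $g$ contributes $\sum_{j:\,\ell_j\ge g}g/\ell_j\le2$ to $\sum_jW(\ell_j)/\ell_j$. There are at most $\mathcal A$ gaps. Summing Eq. (15) gives

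$$2\mathcal A\ge\frac I2\cdot\frac{\kappa}{1600\beta}\ge\frac{\kappa\,S\log S}{6400\,C_1\sqrt n},$$

which is Eq. (10). ∎

### Proof of Theorem 3

**Upper bound.** Let $M'$ be the largest power of two not exceeding $\max\{1,\sqrt n/(2B_*)\}$. Then $M'\le\min\{M,\sqrt n\}$ and $\sqrt n/M'\le4B_*$.

For $2\le r\le M'$ we have $\sqrt n/r>B_*$, so Eq. (11) forces $\theta_r\le rB_*^2\le rn/M'^2$. Theorem 1, applied to the first $M'$ workers with $T=\lceil128K\rceil$, gives time $O(\sqrt nK/M')=O(KB_*)$.

**Lower bound.** Let every latency take its largest value. We apply Lemma 4 with $I=1$ once for each term of Eq. (11).

First take $m=1$. A node has no predecessors in its own step, so the largest rank rises by at most one per step. Hence $\mathcal T\ge\kappa$.

Next fix $r\le M$ and put $z=\min\{\theta_r,n/(400r)\}$. We claim that

$$\mathcal T\ge\frac\kappa{30}\sqrt{z/r}.\tag{16}$$

If $z<1$, this follows from $\mathcal T\ge\kappa$. Otherwise take windows of length $\ell=\lfloor z\rfloor\ge z/2$, and take $m=400r\ell\le n$.

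An answer obtained by one of the workers $r,\dots,M$ cannot reach a node of another worker within the same window. So a node has at most $r\ell=\mu$ predecessors in its window, and the largest rank rises by at most one per window. Lemma 4 gives $\lceil\mathcal T/\ell\rceil\ge\kappa/\sqrt m+1$. Hence $\mathcal T\ge(\kappa/20)\sqrt{\ell/r}$, which proves Eq. (16). This gives the third term of Eq. (11), because

$$\sqrt{z/r}\ge\tfrac1{20}\min\big\{\sqrt{\theta_r/r},\ \sqrt n/r\big\}.$$

Finally, a node has at most $M\ell$ predecessors in a window of length $\ell$, whatever the latencies. The same argument with $r=M$ and $z=n/(400M)$ gives $\mathcal T=\Omega(\kappa\sqrt n/M)$. ∎

### Proof of Corollary 2

For the upper bound, run AMVR-atom on $M'$ workers, where $M'$ is the largest power of two not exceeding $\min\{M,\sqrt{n/\log n}\}$. Then $M'^2\log M'\le n$, so Theorem 1 gives time

$$O(\sqrt nK/M')=O\big(K(\sqrt n/M+\sqrt{\log n})\big).$$

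For the lower bound, a lock can only slow an algorithm down, so Theorem 3 gives $\Omega(K(1+\sqrt n/M))$. It remains to prove the bound $\Omega(K\sqrt{\log n})$ for large $n$.

Let every access hold the lock for one full unit, so that $\mathcal A\le\mathcal T$. Put $S=C_2\sqrt{n/\log n}$, where $cC_2^2>3$ and $c$ is the constant of Theorem 2. For large $n$ we have $S_0\le S\le\sqrt n$ and $\log S\ge\frac13\log n$.

If $\mathcal T\le\sqrt nK/S$, then Theorem 2 gives $cS^2\log S\le n$. This implies $cC_2^2\le3$, a contradiction. Therefore $\mathcal T>K\sqrt{\log n}/C_2$. ∎
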